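\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\attr}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Direct Proof for Inferring Conditional Independence\\ in Joined Relations using Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal conclusions drawn from observational data rest on conditional independence assumptions. When the data is spread over several tables, these assumptions are needed in the join, while domain knowledge usually concerns one table at a time. Roy and Salimi proved that if two relations have connected undirected perfect maps and share one attribute, then the union of the two graphs is an \emph{independency map} of the join. Their argument is a case analysis developed through thirteen lemmas. In this paper, we prove the theorem from the definitions, with no lemma and no case analysis: we cut the union graph once, multiply the tuple counts, and sum. The proof applies unchanged to any number of relations, any join attributes, and any independency maps, which answers four questions of Roy and Salimi.
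\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Causal inference} asks how an outcome would respond to an intervention. A hospital may wish to know whether a therapy shortens recovery, or a university whether tutoring raises grades. When no experiment can be run, the analyst compares treated and untreated units that agree on suitable covariates. What justifies this comparison is a \emph{conditional independence} (CI) between the treatment and the potential outcomes \cite{RR83}.

The records of a hospital, however, are seldom kept in one table. Patients, prescriptions and physicians must first be joined. A join repeats some tuples and drops others, so it changes frequencies and can destroy a CI. One therefore needs rules that certify CIs in the \emph{joined relation} from what is known about the \emph{base relations}.

\subsection{Inferring CIs in a Join using Undirected Graphs}

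Roy and Salimi \cite{RS17} gave such rules as part of a framework for multi-relational causal analysis. Their main theorem uses \emph{independency maps} (I-maps), which are graphs in which every separation is a valid CI, and \emph{perfect maps} (P-maps), for which the converse also holds.

\begin{theorem}[Roy and Salimi {\cite[Theorem 5.12]{RS17}}]\label{thm:RS}
Let $R$ and $S$ be relations with exactly one attribute in common, and let $G_1$ and $G_2$ be connected P-maps of $R$ and $S$. Then $G_1\cup G_2$ is an I-map of $R\bowtie S$.
\end{theorem}

The proof in \cite{RS17} divides each of the three sets in a CI between the two relations. It then distinguishes cases by which parts are empty and by where the join attribute lies, and settles each case with the graphoid axioms. The development takes two preliminary theorems and thirteen lemmas (three in Section~4, seven in Section~5, and three in Appendix~B of that paper).

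We know of no later proof, but the literature on graphical models suggests two other routes. One factors each relation over cliques by the Hammersley--Clifford theorem \cite[Theorem 3.9]{Lau96}. This needs every combination of values to occur in the relation, and does not give Theorem~\ref{thm:RS} in full (Section~\ref{sec:cliques}). The other invokes a theorem on gluing graphical models along a clique \cite{EKS14,Lau96}. This gives the full statement, but leaves the work to the gluing theorem (Appendix~\ref{app:related}).

\subsection{Our Contributions}

We prove Theorem~\ref{thm:RS} with one cut of the graph and two displayed equations. The proof uses no graphoid axiom, no factorization over cliques, and no gluing theorem. It never looks at the join attribute, and this is why the cases disappear. We divide the attributes only by the side of the \emph{separator} on which they lie. The tuple count of each base relation is then a product of two factors, one for each side, and a join preserves this form.

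The same proof gives a stronger statement (Theorem~\ref{thm:main}). The graphs may be I-maps, they may be disconnected, there may be many relations, and the relations may overlap arbitrarily. These extensions answer questions (2)--(5) at the end of Section~5 of \cite{RS17}. We also recover both preliminary theorems of \cite{RS17} in a few lines.

The tools are classical. Enlarging two separated sets to a partition, and then summing a product, is the textbook way to show that clique factorization implies the global Markov property \cite[Proposition 3.8]{Lau96}. Restricting such a partition to the pieces of a glued graph appears in Engstr\"om, Kahle and Sullivant \cite[Theorem 6.12]{EKS14}, the closest earlier work we know. What we add is the observation that these steps, applied to the tuple counts of whole base relations, already make a complete proof.

\medskip\noindent\textbf{Roadmap.} Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:main} states the main theorem and proves it in full. Section~\ref{sec:apps} applies it to the propagation of CIs, and Section~\ref{sec:concl} concludes. The appendix holds the proofs of the secondary results and a closer comparison with earlier work.

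\section{Background}\label{sec:background}

We work in the setting of \cite{RS17}. A relation is a finite bag of tuples, and its name also stands for its set of attributes. We write $XY$ for $X\cup Y$. A lower-case letter $x$ is an assignment of values to the attributes in $X$, and $xy$ combines two assignments. Each attribute ranges over the finitely many values it takes in the database.

\subsection{Tuple Counts and Conditional Independence}

For an assignment $x$ to any set $X$ of attributes, let $N_R(x)$ be the number of tuples of $R$, with multiplicity, that agree with $x$ on $X\cap R$. Thus \emph{attributes outside $R$ are ignored}.

The natural join $J=R_1\bowtie\cdots\bowtie R_k$ has attributes $\attr=R_1\cup\cdots\cup R_k$. It contains one tuple for each choice of mutually consistent tuples from $R_1,\dots,R_k$. In other words, for every assignment $t$ to $\attr$,
\begin{equation}\label{eq:join}
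N_J(t)=\prod_{i=1}^k N_{R_i}(t).
\end{equation}

\begin{definition}[Conditional independence]
For disjoint $X,Y,Z\subseteq R$, we write $X\indep Y\mid_R Z$ if, for all $x,y,z$,
\begin{equation}\label{eq:ci}
N_R(xyz)\,N_R(z)=N_R(xz)\,N_R(yz).
\end{equation}
\end{definition}

This is the condition $\Pr[xy\mid z]=\Pr[x\mid z]\Pr[y\mid z]$ for a uniformly random tuple of $R$ \cite[Definition 3.1]{RS17}, with denominators cleared. Equation \eqref{eq:ci} holds trivially if $N_R(z)=0$, or if $X$ or $Y$ is empty.

\subsection{Representing CIs by Undirected Graphs}

For disjoint vertex sets $X,Y,Z$ of an undirected graph $G$, we write $X\indep Y\mid_G Z$, and say that $Z$ \emph{separates} $X$ from $Y$, if every path from $X$ to $Y$ meets $Z$. The \emph{union} of several graphs consists of all their vertices and all their edges.

\begin{definition}[I-map, P-map \cite{Pearl88}]
A graph $G$ on the attributes of $R$ is an \emph{I-map} of $R$ if $X\indep Y\mid_G Z$ implies $X\indep Y\mid_R Z$ for all disjoint $X,Y,Z\subseteq R$. It is a \emph{P-map} if the two conditions are always equivalent.
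\end{definition}

\section{Combining the Graphs of the Base Relations}\label{sec:main}

In this section we prove the main theorem, and then explain why its proof avoids cliques.

\subsection{The Union Graph is an I-map of the Joined Relation}

Every P-map is an I-map, so Theorem~\ref{thm:RS} is contained in the case $k=2$ of the following.

\begin{theorem}\label{thm:main}
If $G_1,\dots,G_k$ are I-maps of $R_1,\dots,R_k$, then $G=G_1\cup\cdots\cup G_k$ is an I-map of $J=R_1\bowtie\cdots\bowtie R_k$.
\end{theorem}

\begin{proof}
Suppose $X\indep Y\mid_G Z$, and fix $x,y,z$. We verify \eqref{eq:ci} for $J$. We may assume $N_J(z)>0$, and then every $N_{R_i}(z)$ is positive.

\emph{Cut.} Let $U$ be the set of vertices reachable from $X$ without meeting $Z$, and let $W=\attr\setminus UZ$. Then $X\subseteq U$, $Y\subseteq W$, and no edge of $G$ joins $U$ to $W$. Hence in each $G_i$, the set $Z\cap R_i$ separates $U\cap R_i$ from $W\cap R_i$. Since $G_i$ is an I-map, the corresponding CI holds in $R_i$.

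\emph{Multiply.} By \eqref{eq:join} and these CIs, for all assignments $u$ to $U$ and $w$ to $W$,
\begin{equation}\label{eq:product}
N_J(uwz)=\prod_i N_{R_i}(uwz)
=\underbrace{\prod_i N_{R_i}(uz)}_{f(u)}\;\cdot\;
\underbrace{\prod_i \frac{N_{R_i}(wz)}{N_{R_i}(z)}}_{h(w)}.
\end{equation}

\emph{Sum.} Let $F$ be the sum of $f(u)$ over all $u$, and $F_x$ the sum over those $u$ that extend $x$. Define $H$ and $H_y$ from $h$ in the same way. Each of the four counts in \eqref{eq:ci} is a sum of terms \eqref{eq:product}, and so
\[
N_J(xyz)\,N_J(z)=(F_xH_y)(FH)=(F_xH)(FH_y)=N_J(xz)\,N_J(yz).\qedhere
\]
\end{proof}

The proof works for each database instance separately. It therefore also covers the schema-level reading in \cite{RS17}, where a CI is required to hold in all admissible instances.

\begin{example}
Let $R(A,B,C)$ have the I-map $A-B-C$, and let $S(A,D,C)$ have the I-map $A-D-C$. The union is a four-cycle, so $A\indep C\mid_{R\bowtie S}BD$. Here $U=\{A\}$ and $W=\{C\}$. The two join attributes fall on opposite sides of the cut, which neither Theorem~\ref{thm:RS} nor gluing along a clique allows.
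\end{example}

\subsection{Factorization over Cliques does not Suffice}\label{sec:cliques}

A relation \emph{factors over} a graph if its tuple multiplicities are a product of functions, each depending only on the attributes of one clique. If $R$ and $S$ factor over $G_1$ and $G_2$, then $R\bowtie S$ factors over the union, and Theorem~\ref{thm:RS} follows from \cite[Proposition 3.8]{Lau96}. The hypotheses of the theorem do not provide such factorizations.

\begin{proposition}\label{prop:cliques}
There are $R,S,G_1,G_2$ satisfying the hypotheses of Theorem~\ref{thm:RS} such that $R$ does not factor over $G_1$, and $R\bowtie S$ does not factor over $G_1\cup G_2$.
\end{proposition}

The example, checked in Appendix~\ref{app:three}, is that of Moussouris \cite{Mou74}, with one tuple doubled so that the graph becomes a P-map. The proof of Theorem~\ref{thm:main} is unaffected because it factors along one cut at a time, and the definition of an I-map supplies exactly that.

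\section{CI Propagation from a Base Relation}\label{sec:apps}

In \cite{RS17}, Theorems 4.1 and 5.2 are steps toward Theorem~\ref{thm:RS}. Here they come afterwards, under slightly weaker hypotheses. Both proofs are in Appendix~\ref{app:four}.

\medskip\noindent\textbf{(I) When no graph is given.} The first result contains \cite[Theorem 4.1]{RS17}, where the join attributes in part (b) must all lie in a single one of $X$, $Y$, $Z$.

\begin{corollary}\label{cor:nograph}
Let $R$ and $S$ be any relations.
\begin{itemize}
\item[(a)] If $X\subseteq R\setminus S$ and $Y\subseteq S\setminus R$, then $X\indep Y\mid_{R\bowtie S}(R\cap S)$.
\item[(b)] If $X\indep Y\mid_R Z$, and $R\cap S$ is contained in $XZ$ or in $YZ$, then $X\indep Y\mid_{R\bowtie S}Z$.
\end{itemize}
\end{corollary}

\noindent\textbf{(II) When one relation has a graph.} The last sentence of the next result is \cite[Theorem 5.2]{RS17}.

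\begin{corollary}\label{cor:onegraph}
Let $S$ be any relation, and let $G_1$ be an I-map of $R$ in which $R\cap S$ is a clique. Then $X\indep Y\mid_{G_1}Z$ implies $X\indep Y\mid_{R\bowtie S}Z$. In particular, if $R$ has a P-map and $|R\cap S|=1$, then every CI of $R$ holds in $R\bowtie S$.
\end{corollary}

\noindent\textbf{Further Questions.} Our cut relies on the fact that a separation in an undirected graph extends to a partition of all the vertices with the same separator. This fails for d-separation in directed graphs. In $A\to C\leftarrow B$, the empty set d-separates $A$ from $B$, but $C$ can be added to neither side. The directed problem raised in \cite[Section 6.1]{RS17} therefore needs a further argument. We also do not address question (1) of \cite[Section 5]{RS17}, on when the join has a P-map.

\section{Conclusions}\label{sec:concl}

A separation in the union graph splits the tuple count of every base relation into two factors, and a natural join multiplies tuple counts. These two facts prove the theorem of Roy and Salimi. They also show that undirected I-maps can be combined by union for every natural join, whether or not the schema is acyclic.

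\begin{thebibliography}{10}

\bibitem{DL93}
A.~P. Dawid and S.~L. Lauritzen.
Hyper Markov laws in the statistical analysis of decomposable graphical models.
\emph{Annals of Statistics}, 21(3):1272--1317, 1993.

\bibitem{EKS14}
A.~Engstr\"om, T.~Kahle, and S.~Sullivant.
Multigraded commutative algebra of graph decompositions.
\emph{Journal of Algebraic Combinatorics}, 39(2):335--372, 2014. Numbering as in arXiv:1102.2601.

\bibitem{GMS06}
D.~Geiger, C.~Meek, and B.~Sturmfels.
On the toric algebra of graphical models.
\emph{Annals of Statistics}, 34(3):1463--1492, 2006.

\bibitem{GKT07}
T.~J. Green, G.~Karvounarakis, and V.~Tannen.
Provenance semirings.
In \emph{PODS}, pages 31--40, 2007.

\bibitem{Han23}
M.~Hannula.
Conditional independence on semiring relations.
arXiv:2310.01910, 2023.

\bibitem{Lau96}
S.~L. Lauritzen.
\emph{Graphical Models}.
Oxford University Press, 1996.

\bibitem{Mou74}
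J.~Moussouris.
Gibbs and Markov random systems with constraints.
\emph{Journal of Statistical Physics}, 10:11--33, 1974.

\bibitem{Pearl88}
J.~Pearl.
\emph{Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann, 1988.

\bibitem{RR83}
P.~R. Rosenbaum and D.~B. Rubin.
The central role of the propensity score in observational studies for causal effects.
\emph{Biometrika}, 70(1):41--55, 1983.

\bibitem{RS17}
S.~Roy and B.~Salimi.
A framework for inferring causality from multi-relational observational data using conditional independence.
arXiv:1708.02536, 2017.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:three}

\subsection{Proof of Proposition~\ref{prop:cliques}}

\begin{proof}
Let $R(A,B,C,D)$ consist of the nine tuples
\[
0000\ \text{(twice)},\quad 1000,\quad 1100,\quad 1110,\quad 1111,\quad 0111,\quad 0011,\quad 0001,
\]
and let $G_1$ be the cycle $A-B-C-D-A$. Let $S(D,E)=\{00,11\}$. The edge $D-E$ is a P-map $G_2$ of $S$.

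\emph{$G_1$ is an I-map.} The only separations of nonempty sets are $A$ from $C$ by $BD$, and $B$ from $D$ by $AC$. In the list above, fixing $BD$ makes one of $A,C$ constant, and fixing $AC$ makes one of $B,D$ constant. So both CIs hold.

\emph{$G_1$ is a P-map.} Summing \eqref{eq:ci} shows that a CI passes to subsets of $X$ and $Y$. It therefore suffices to refute each CI between two single attributes that $Z$ does not separate.

Suppose $Z=\emptyset$. Each attribute is $0$ in five tuples, so \eqref{eq:ci} would make $25$ a multiple of $9$.

Suppose $Z\neq\emptyset$. We use only the set of distinct tuples. This set is invariant under $(a,b,c,d)\mapsto(1-d,a,b,c)$, which rotates the cycle. It is thus enough to treat the pair $A,B$ given $C$, $D$ or $CD$, and the pair $A,C$ given $B$. In each case, set the attributes of $Z$ to $0$. Exactly three of the four value pairs then occur, and \eqref{eq:ci} fails at the missing pair.

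\emph{There is no factorization.} The maximal cliques of $G_1$ are its edges, and all four value pairs occur in $R$ on each edge. The factors could therefore never vanish, and $R$ would contain all sixteen binary tuples, which it does not. Finally, setting $E=D$ in a factorization of $R\bowtie S$ over $G_1\cup G_2$ would give a factorization of $R$ over $G_1$.
\end{proof}

\section{Proofs from Section~\ref{sec:apps}}\label{app:four}

We write $J=R\bowtie S$. A complete graph separates no two nonempty sets, so it is an I-map of every relation on its vertices.

\subsection{Proof of Corollary~\ref{cor:nograph}}

\begin{proof}
(a) Apply Theorem~\ref{thm:main} to the complete graphs on $R$ and $S$. In their union, $R\cap S$ separates $R\setminus S$ from $S\setminus R$.

(b) By symmetry, assume $R\cap S\subseteq XZ$. Fix $z$ with $N_J(z)>0$. Each tuple of $R$ that agrees with $xyz$ joins with exactly $N_S(xz)$ tuples of $S$. Hence
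\[
N_J(xyz)=N_R(xyz)\,N_S(xz)=\bigl(N_R(xz)\,N_S(xz)\bigr)\cdot\frac{N_R(yz)}{N_R(z)}.
\]
This has the form $f(x)h(y)$, so the step \emph{Sum} in the proof of Theorem~\ref{thm:main} applies with $U=X$ and $W=Y$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:onegraph}}

\begin{proof}
Let $G$ be the union of $G_1$ and the complete graph on $S$. By Theorem~\ref{thm:main}, it suffices to show that $X\indep Y\mid_{G_1}Z$ implies $X\indep Y\mid_G Z$. Suppose not, and take a shortest path in $G$ from $X$ to $Y$ that avoids $Z$. A vertex of $S\setminus R$ on this path would be interior. Its two neighbors on the path would lie in $S$ and hence be adjacent, giving a shorter path. So the path stays in $R$. Since $R\cap S$ is a clique of $G_1$, all its edges belong to $G_1$, a contradiction.

For the last sentence, a single vertex is a clique, and every CI of $R$ is a separation in its P-map.
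\end{proof}

\section{Additional Related Work}\label{app:related}

The results below are cited for comparison and credit. None of our proofs depends on them.

\medskip\noindent\textbf{Gluing distributions along a clique.} Dawid and Lauritzen \cite{DL93} introduced the Markov combination of two distributions that agree on their common variables. For a graph made of two pieces that meet in a clique, there is a standard gluing result \cite[Section 3.2]{Lau96}. The graph is an I-map of a distribution if each piece is an I-map of the corresponding marginal, and the two sides are independent given the clique. A base relation is in general not a marginal of the join, because its tuples are reweighted by their numbers of partners. To reach Theorem~\ref{thm:RS} this way, one must establish Corollaries~\ref{cor:nograph}(a) and~\ref{cor:onegraph} first, and then prove the gluing result. Our proof needs none of these three steps.

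\medskip\noindent\textbf{Algebraic statistics.} Geiger, Meek and Sturmfels \cite[Section 4]{GMS06} note that the I-map property can be tested on \emph{saturated} separations, those that involve all the vertices, and that these correspond to quadratic binomial equations. Engstr\"om, Kahle and Sullivant \cite[Theorem 6.12]{EKS14} show that, when two graphs are glued along a clique, the ideal of these binomials is the toric fiber product of the ideals of the pieces. Evaluating one inclusion of this equality at the tuple counts, and using the reduction to saturated separations, yields Theorem~\ref{thm:RS}. So that theorem is implicit in their work, which predates \cite{RS17}. Their equality of ideals says more than is needed here, and rests on a description of the generators of a toric fiber product. Our step \emph{Cut} restricts a separation to the pieces as they do. Equation \eqref{eq:product} then replaces the commutative algebra, and requires nothing of the overlap. An argument this elementary may be known to specialists, although we have not found Theorem~\ref{thm:main} in print.

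\medskip\noindent\textbf{Annotated relations.} Equation \eqref{eq:join} is the bag case of the join of semiring-annotated relations of Green, Karvounarakis and Tannen \cite{GKT07}. Hannula \cite{Han23} studies CIs in the form \eqref{eq:ci} over semirings, and relates them to lossless decompositions and to factorization into two factors. That work concerns decomposing one relation, whereas here several arbitrary relations are joined.

\end{document}
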